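# Boosting Based on Divide Alone: Optimal Rates for a Greedy Oblivious Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** DT.InfoBoost, the member of the BP.InfoBoost family that never merges, grows a decision tree with one test per level. We ask how fast this tree learns from noisy examples, and how the answer depends on the weak learner. Suppose that the probability of the label is, up to a link function, an additive function of $d$ attributes with bounded variation. The distribution of the attributes is arbitrary. If the weak learner returns the stump of least weighted error, then $m$ examples give squared error $O(m^{-2/(d+2)}\log m)$. Up to the logarithm, this meets the known lower bound for axis-parallel trees, which holds even for partitions chosen by an oracle. The best previous guarantee we know for a greedy tree in this setting is $O(1/\log m)$. If the weak learner instead minimizes the entropy of the whole tree, as the inventors of the algorithm recommended, the worst-case error is $m^{-1/(d+1)}$ up to logarithmic factors for every $d\ge2$, even with the best stopping time.

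**Key words** boosting, oblivious decision tree, additive model, rate of convergence

## 1. Introduction

Kearns and Mansour [6] explained top-down decision tree learning as a form of boosting, and much of the later theory of greedy trees also proceeds by bounding the progress of each split. The standard test case of this theory is the additive model. For components of bounded variation and an arbitrary distribution of the attributes, Klusowski and Tian [7] show that CART and C4.5 have excess training loss $O(1/T)$ at depth $T$. The tree may have $2^T$ leaves, so the resulting risk bound from $m$ examples is $O(1/\log m)$. Comparable bounds hold for oblique splits [3] and for a covariance criterion [17]. Polynomial rates are known under further conditions, such as sufficient impurity decrease [4], [9], [15], for Lipschitz targets when the cells are forced to have regular shapes [2], and for globally optimized trees [16].

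On the other side, Tan, Agarwal and Yu [14] prove that an axis-parallel tree whose leaves average a fresh sample has risk $\Omega(m^{-2/(d+2)})$ on additive models with $d$ attributes. They attain this rate for smooth components with a partition chosen by an oracle. As far as we know, no greedy tree has been shown to come near it without assumptions on the distribution of the attributes.

A different greedy tree arises from the boosting scheme of Takimoto, Koya and Maruoka [13]. Their DT.InfoBoost calls the weak learner once per level and divides every leaf by the same hypothesis. Such trees are called *oblivious* [8], and they are the base learners of CatBoost [11]. Two suggestions in [13] are left without proof. A footnote predicts that sharing the test should make the tree overfit less than a classical top-down tree. The first closing remark recommends a weak learner that minimizes the conditional entropy given the new leaves. We call this the *gain rule*. The usual weak learner of boosting ignores the leaves and minimizes the weighted error. We call that the *edge rule*.

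In this paper, we determine the worst-case learning rate of DT.InfoBoost with stumps under both rules, up to logarithmic factors. With the edge rule, it attains the rate $m^{-2/(d+2)}$ for every distribution of the attributes, using a stopping rule with no tuning parameter. The same upper bound holds for halfspaces, for data on an unknown $d$-dimensional subspace, and, when $d\ge2$, in the presence of many independent irrelevant attributes. With the gain rule, the exponent is exactly $1/(d+1)$ for $d\ge2$. Thus the rule that makes the most progress in each round needs about $\epsilon^{-d-1}$ examples to reach error $\epsilon$, where the edge rule needs about $\epsilon^{-d/2-1}$.

The upper bound rests on the following observation. A hypothesis with a large edge must either reduce the entropy of the target or cut through many leaves, and the total amount of cutting is at most the logarithm of the number of leaves. Related ideas appear in three earlier works. Alon, Gonen, Hazan and Moran [1] use a different weighting, also balanced within each cell, to fit a sample with edge $\gamma$ in $O(\gamma^{-1}\log m)$ rounds. O'Donnell and Servedio [10] bound the sum of the linear Fourier coefficients of a tree by the square root of the logarithm of its size. Siegel and Xu [12] improve the rate of the orthogonal greedy algorithm by showing that new elements lie close to the span of the old ones.

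## 2. Preliminaries

Let $P$ be a distribution on $X\times\{-1,+1\}$ and let $\eta(x)=\Pr(y=1\mid x)$. The sample $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ consists of $m\ge3$ independent examples. For $V\subseteq X$, let $m_V$ be the number of examples in $V$ and $q_V$ the fraction of them that are positive. We write
$$\|g\|^2=\mathrm E\,g(x)^2,\qquad \langle g,g'\rangle=\frac1m\sum_i g(x_i)g'(x_i),\qquad \|g\|_S^2=\langle g,g\rangle,$$
and use the last two notations also for vectors indexed by the examples. The *risk* of an estimate $\hat\eta$ is $\|\hat\eta-\eta\|^2$. The usual measurability conditions are assumed.

Weak hypotheses come from a class $\mathcal H$ of functions $X\to\{-1,+1\}$ that is closed under negation. Let $\Gamma\ge\ln(2m)$ be such that $\mathcal H$ labels any $2m$ points in at most $e^\Gamma$ ways. For $B\ge1$, let $\mathcal F(B)$ be the class of functions that agree, on every finite set, with some combination
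$$\beta_0+\sum_j\beta_jh_j,\qquad h_j\in\mathcal H,\quad \sum_{j\ge1}|\beta_j|\le B.$$

We write $x^j$ for the $j$th attribute of $x\in\mathbb R^d$. A *stump* compares one attribute with a threshold. For stumps we may take $\Gamma=O(\ln(dm))$, and $\mathcal F(B)$ contains every sum $\sum_jf_j(x^j)$ in which the total variations of the $f_j$ add up to at most $2B$. For halfspaces we may take $\Gamma=O(d\ln m)$, and the same is true of sums $\sum_jf_j(w_j\cdot x)$ with any number of terms.

We assume that $\lambda\le\eta\le1-\lambda$ for some $\lambda>0$. A *link* is a function $\psi$ on $[\lambda,1-\lambda]$ whose difference quotients lie in $[1,1/\lambda]$. Examples are $\psi(q)=q$ and $\psi(q)=\frac12\ln\frac q{1-q}$. We fix a link and put $f^*=\psi\circ\eta$. The algorithm knows none of $\lambda$, $\psi$ and $B$. Until Section 6, $C$ denotes constants that depend only on $\lambda$ and may change from line to line.

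As in [13], the entropy function is $G(q)=2\sqrt{q(1-q)}$. For $q_0\in[\lambda,1-\lambda]$ and $q\in[0,1]$,
$$2(q-q_0)^2\le G(q_0)+G'(q_0)(q-q_0)-G(q)\le C(q-q_0)^2,\tag{1}$$
$$|G(q)-G(q_0)|\le C|q-q_0|.\tag{2}$$
The lower bound follows from $G''\le-4$. The upper bounds follow from smoothness when $|q-q_0|\le\lambda/2$, and from boundedness otherwise.

## 3. DT.InfoBoost growing an oblivious tree

First we put the algorithm in closed form. The nodes of depth $t$ are the subsets of $X$ obtained by fixing the values of $h_1,\dots,h_t$. Let $L_t$ be the set of those that contain an example, and put
$$N_t=|L_t|,\qquad \Phi_t=\sum_{V\in L_t}\frac{m_V}mG(q_V).$$
So $\Phi_t\le1$ is the conditional entropy $H_U(Y|h_1,\dots,h_t)$ of [13]. It is nonincreasing in $t$.

DT.InfoBoost assigns a weight to each node, and $F_t(x)$ is the sum of the weights on the path of $x$. The weights are chosen so that the distribution $D_{t+1}(i)\propto e^{-y_iF_t(x_i)}$ gives both labels the same mass in every leaf [13, Lemma 3]. This forces $F_t=\frac12\ln\frac{q_V}{1-q_V}$ on each $V\in L_t$. We adopt two conventions: the root is balanced in the same way before the first round, and a node of $D_t$-probability zero gets weight zero. Then the probability estimate $\hat\eta_T=1/(1+e^{-2F_T})$ is computed as in Fig. 1.

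> **for** $t=1$ **to** $T$ **do**
>
> 1. For each $V\in L_{t-1}$ and each $x_i\in V$, let $r_i=\sqrt{(1-q_V)/q_V}$ if $y_i=1$, and $r_i=\sqrt{q_V/(1-q_V)}$ otherwise.
> 2. Obtain $h_t$ from the weak learner with $D_t(i)=r_i/(m\Phi_{t-1})$.
> 3. Divide every leaf by $h_t$.
>
> **Output** $\hat\eta_T(x)=q_V$, where $V$ is the deepest node on the path of $x$ that contains an example.

Fig. 1 DT.InfoBoost in closed form.

Let $z_i=(1+y_i)/2$. In every leaf $V\in L_{t-1}$, including the pure leaves where $r_i=0$, we have
$$G(q_V)r_iy_i=2(z_i-q_V),\qquad\sum_{x_i\in V}r_iy_i=0,\qquad\sum_{x_i\in V}r_i^2\le m_V.\tag{3}$$
Define the unnormalized edge in round $t$ and its maximum by
$$e_t(g)=\langle ry,g\rangle,\qquad e_t^*=\max_{h\in\mathcal H}e_t(h)\in[0,1].$$
Since $e_t$ is linear and vanishes on constants,
$$e_t(f)\le Be_t^*\qquad\text{for all }f\in\mathcal F(B).\tag{4}$$

The *edge rule* chooses $h_t$ with $e_t(h_t)=e_t^*$, that is, a hypothesis of least error under $D_t$. The *gain rule* chooses $h_t$ to minimize $\Phi_t$. In the notation of [13], it minimizes $H_{D_t}(Y|\boldsymbol\ell_t)=\Phi_t/\Phi_{t-1}$. If $\Phi_{t-1}=0$, either rule may choose any hypothesis, and the estimate no longer changes.

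The next lemma holds for every sample. Its first part is the familiar bound for one round. Summing that bound over $T-s$ rounds would give the second part with $T-s$ in place of $2+\log_2N_T$.

**Lemma 1:** *For any hypotheses $h_1,\dots,h_T$, any $1\le t\le T$ and any $0\le s<T$,*
$$e_t(h_t)^2\le2(\Phi_{t-1}-\Phi_t),\tag{5}$$
$$\Bigl(\sum_{t=s+1}^Te_t(h_t)\Bigr)^2\le2(\Phi_s-\Phi_T)(2+\log_2N_T).\tag{6}$$

*Proof.* Call $\omega_V=m_VG(q_V)/m$ the mass of a node $V$. Let $V\in L_{t-1}$ have positive mass. Let $\sin^2\alpha$ and $\sin^2\beta$, with $\alpha,\beta\in[0,\pi/2]$, be the fractions of its positive and of its negative examples on which $h_t=1$. The children of $V$ have masses $\omega_Vu_V$ and $\omega_Vv_V$, where
$$u_V=\sin\alpha\sin\beta,\qquad v_V=\cos\alpha\cos\beta.$$
Hence $\Phi_{t-1}-\Phi_t=\sum_V\omega_V(1-u_V-v_V)$. The contribution of $V$ to $e_t(h_t)$ is
$$\omega_V(\sin^2\alpha-\sin^2\beta)=\omega_V\sin(\alpha-\beta)\sin(\alpha+\beta).$$
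The two factors satisfy
$$\sin^2(\alpha-\beta)=1-(u_V+v_V)^2\le2(1-u_V-v_V),$$
$$\sin^2(\alpha+\beta)=\sin^2(\alpha-\beta)+4u_Vv_V.$$
The Cauchy–Schwarz inequality over one level gives (5), because $\sum_V\omega_V\le1$. Over the levels $s,\dots,T-1$ together, it bounds the left side of (6) by
$$2(\Phi_s-\Phi_T)\Bigl(2+\sum_V4\omega_Vu_Vv_V\Bigr).$$

To bound the last sum, consider a random walk from the root to depth $T$. At a node of positive mass with $u_V+v_V>0$, it chooses the children with probabilities proportional to $u_V$ and $v_V$. At any other node it moves to a fixed child that contains an example. Since $u_V+v_V\le1$, induction shows that it visits each node $V$ with probability at least $\omega_V$.

A coin of bias $q$ has Shannon entropy at least $4q(1-q)$ bits, so the step at $V$ has entropy at least $4u_Vv_V$. By the chain rule, the entropy of the walk is at least $\sum_V4\omega_Vu_Vv_V$. The walk is determined by its end point in $L_T$, so its entropy is at most $\log_2N_T$. □

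## 4. Upper bounds on the risk

We need two lemmas on sampling error. Both hold simultaneously for all sequences of hypotheses, so they apply to those chosen by the algorithm. Put
$$\nu_t=\frac{N_t\ln m+(t+1)\Gamma}m,$$
which is nondecreasing in $t$. For a vector $g$ indexed by the examples, let $\bar g$ be its average over each leaf of $L_t$. Let $\xi_i=z_i-\eta(x_i)$ and
$$R_t=\|\eta-\bar\eta\|_S^2,\qquad\Phi^*=\langle G(\eta),1\rangle+\langle G'(\eta),\xi\rangle.$$
The number $\Phi^*$ does not depend on the tree. The first lemma relates the variation of $\eta$ inside the leaves to the entropy and to the next edge.

**Lemma 2:** *Fix $f\in\mathcal F(B)$ and let $\delta=\|f-f^*\|_S$. With probability at least $1-1/(2m)$, for all $0\le t\le m$ and all $h_1,\dots,h_t\in\mathcal H$,*
$$\|\hat\eta_t-\eta\|_S^2\le R_t+C\nu_t,\tag{7}$$
$$R_t-C\nu_t\le\Phi_t-\Phi^*\le C(R_t+\nu_t),\tag{8}$$
$$R_t\le Be_{t+1}^*+C(\delta^2+\nu_t).\tag{9}$$

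*Proof.* Condition on the instances. The $\xi_i$ are then independent and centered, and each lies in an interval of length one. Fix one of the at most $e^{t\Gamma}$ partitions of the sample that $t$ hypotheses induce, and let $\Delta=(t+4)\Gamma$.

By Hoeffding's lemma, the value of $\sqrt{m_V}\,\bar\xi$ on a leaf $V$ is sub-Gaussian with variance proxy $1/4$. So the exponential of its square has mean at most $\sqrt2$. By independence and Markov's inequality, $m\|\bar\xi\|_S^2\le N_t+\Delta$ except with probability $e^{-\Delta}$.

By Hoeffding's inequality, a fixed vector $b$ satisfies $|\langle b,\xi\rangle|\le\|b\|_S\sqrt{\Delta/m}$ except with probability $e^{-\Delta}$. We apply this to
$$b_1=G'(\bar\eta)-G'(\eta),\qquad b_2=(f-\bar f)/G(\bar\eta),$$
which do not depend on the labels. The total failure probability is at most $3(m+1)e^{-4\Gamma}\le1/(2m)$. We may therefore assume that, for all the partitions,
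$$\|\bar\xi\|_S^2\le C\nu_t,\qquad|\langle b_j,\xi\rangle|\le C\|b_j\|_S\sqrt{\nu_t}\quad(j=1,2).\tag{10}$$

On the sample, $\hat\eta_t=\bar z=\bar\eta+\bar\xi$. Since $\bar\xi$ is orthogonal to $\eta-\bar\eta$, we get (7).

Next we expand $G(\bar z)$ around $\bar\eta$ by (1). Using $\langle G'(\bar\eta),\bar\xi\rangle=\langle G'(\bar\eta),\xi\rangle$, we obtain
$$\Phi_t-\Phi^*=\langle G(\bar\eta)-G(\eta),1\rangle+\langle b_1,\xi\rangle+O(\|\bar\xi\|_S^2).$$
By (1), the first term lies between $2R_t$ and $CR_t$. Also $\|b_1\|_S\le C\sqrt{R_t}$. Now (10) gives (8).

For (9), let $r$ be the weights of round $t+1$. By (3),
$$ry=\frac{2(z-\bar z)}{G(\bar\eta)}+ry\Bigl(1-\frac{G(\bar z)}{G(\bar\eta)}\Bigr).$$
By (2) and the last part of (3), the second term has norm at most $C\|\bar\xi\|_S$. We have $e_{t+1}(f)=\langle ry,f-\bar f\rangle$, and $b_2$ is orthogonal to every vector that is constant on the leaves. So (10) gives
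$$e_{t+1}(f)\ge2\langle\eta-\bar\eta,b_2\rangle-C\|f-\bar f\|_S\sqrt{\nu_t}.$$

Write variances and covariances within a leaf as averages over pairs of examples. The condition on the link then shows that $\mathrm{Cov}(\eta,f^*)\ge\mathrm{Var}(\eta)$ and $\mathrm{Var}(f^*)\le\mathrm{Var}(\eta)/\lambda^2$ in every leaf. Since $1\le1/G(\bar\eta)\le C$, it follows that
$$\langle\eta-\bar\eta,b_2\rangle\ge R_t-C\delta\sqrt{R_t},\qquad\|f-\bar f\|_S\le C\sqrt{R_t}+\delta.$$
Hence $e_{t+1}(f)\ge R_t-C(\delta^2+\nu_t)$, and (4) gives (9). □

The second lemma passes from the sample to $P$. It is a standard symmetrization argument (see [5, Chapter 11]), arranged so that only the leaves containing examples are counted.

**Lemma 3:** *With probability at least $1-1/(2m)$, for all $0\le T\le m$ and all $h_1,\dots,h_T\in\mathcal H$,*
$$\|\hat\eta_T-\eta\|^2\le4\|\hat\eta_T-\eta\|_S^2+C\nu_T.$$

*Proof.* Let $\rho=C_0\nu_T$ for a large absolute constant $C_0$. Suppose that some tree violates the inequality with $2\rho$ as its last term, and let $g=(\hat\eta_T-\eta)^2\in[0,1]$ for this tree. Draw further independent instances $x_1',\dots,x_m'$. Since $\mathrm Eg\ge8/m$, Chebyshev's inequality shows that $\sum_ig(x_i')\ge m\,\mathrm Eg/2$ with probability at least $1/2$. In that case $\sum_ig(x_i')>2\sum_ig(x_i)+m\rho$, or equivalently
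$$3\sum_i\bigl(g(x_i')-g(x_i)\bigr)>\Sigma+2m\rho,\qquad\Sigma=\sum_i\bigl(g(x_i')+g(x_i)\bigr).\tag{11}$$

The function $\hat\eta_T$ is determined by the hypotheses, one instance from each leaf of $L_T$, and the numbers of positive and negative examples in each leaf. So for given $T$ and $N_T=N$, the restriction of $g$ to the $2m$ instances belongs to a family of at most $e^{T\Gamma}(2m)^N(m+1)^{2N}$ functions. This family depends only on the set of the $2m$ instances.

Exchange each pair $x_i,x_i'$ independently with probability $1/2$. For a fixed member of the family, $\sum_i(g(x_i')-g(x_i))^2\le\Sigma$. Hoeffding's inequality therefore bounds the probability of (11) by
$$\exp\bigl(-(\Sigma+2m\rho)^2/(18\Sigma)\bigr)\le e^{-4m\rho/9}.$$
The sum over the family and over $T,N\le m$ is at most $1/(4m)$ when $C_0$ is large. □

We can now bound the risk at every depth. The target need not belong to the model.

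**Theorem 1:** *Fix $f\in\mathcal F(B)$. With probability at least $1-1/m$, the following hold for all $1\le T\le m$. Under the edge rule,*
$$\|\hat\eta_T-\eta\|^2\le C\Bigl(\|f-f^*\|_S^2+\frac{B^2\ln(2N_T)}{T^2}+\nu_T\Bigr).$$
*Under the gain rule, the same bound holds with $B^2/T$ as the middle term.*

*Proof.* Assume the conclusions of Lemmas 2 and 3, and fix $T$. Let $\zeta=\|f-f^*\|_S^2+\nu_T$. By (8) and (9), there are constants $C_1,C_2\ge1$ such that the nonincreasing sequence $\epsilon_t=\Phi_t-\Phi^*-C_1\zeta$ satisfies
$$\epsilon_t\le C_2Be_{t+1}^*\qquad(0\le t\le T).\tag{12}$$
By Lemma 3, (7) and (8), the risk is at most $4\epsilon_T+C\zeta$. So it suffices to bound $\epsilon_T$, and we may assume $\epsilon_T>0$.

Consider the edge rule. Let $\Lambda=2+\log_2N_T$ and $A=32C_2^2B^2\Lambda$. For $2\le2s\le T$, (12) and (6) give
$$s\,\epsilon_{2s}\le C_2B\sum_{t=s+1}^{2s}e_t(h_t)\le C_2B\sqrt{2\epsilon_s\Lambda}=\frac{\sqrt{A\epsilon_s}}4.$$
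Thus $\epsilon_s\le A/s^2$ implies $\epsilon_{2s}\le A/(2s)^2$. Since $\epsilon_1\le C_2B\le A$, the bound $\epsilon_s\le A/s^2$ holds for all powers of two up to $T$. Hence $\epsilon_T\le4A/T^2$.

The gain rule decreases the entropy at least as much as a hypothesis of maximum edge would. So (5) and (12) give $\epsilon_{t-1}-\epsilon_t\ge\epsilon_{t-1}^2/(2C_2^2B^2)$. Then $1/\epsilon_t$ increases by at least $1/(2C_2^2B^2)$ in each round, and $\epsilon_T\le2C_2^2B^2/T$. □

The bound $N_T\le2^T$ turns the middle term for the edge rule into the order $B^2/T$ known for CART [7]. The improvement comes from sharing the tests. Any $T$ halfspaces divide $\mathbb R^d$ into at most $\sum_{i\le d}\binom Ti\le(T+1)^d$ cells, so the tree can be very deep and still have few leaves.

**Corollary 1:** *Suppose that $f^*\in\mathcal F(B)$ and that $N_T\le(T+1)^d$ for all $T$. Run the edge rule until the first $T$ with $T^2(N_T+T)\ge m$. Then with probability at least $1-1/m$,*
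$$\|\hat\eta_T-\eta\|^2\le C(B^2\ln m+\Gamma)\,m^{-2/(d+2)}.$$
*For the gain rule, stopped at the first $T$ with $T(N_T+T)\ge m$, the bound is $C(B^2+\Gamma)\,m^{-1/(d+1)}$.*

*Proof.* At the stopping time of the edge rule, $m\le2(T+1)^{d+2}$, so $T\ge m^{1/(d+2)}/3$. The minimality of $T$ and $N_T\le2N_{T-1}$ give $N_T+T\le8m/T^2$. Therefore $\nu_T\le2\Gamma(N_T+T)/m\le16\Gamma/T^2$, and Theorem 1 applies with $f=f^*$. For the gain rule, the same reasoning gives $T\ge m^{1/(d+1)}/3$ and $\nu_T\le8\Gamma/T$. □

The corollary covers stumps and halfspaces on $\mathbb R^d$. It also covers stumps on $\mathbb R^p$ when the instances lie in an unknown affine subspace of dimension $d$, because a stump restricts to a halfspace there. In that case $p$ enters only through $\Gamma=O(\ln(pm))$. The stopping rule does not use $d$.

For stumps, the exponent $2/(d+2)$ is optimal in the sense of [14]. That paper treats regression with constant noise variance, so we check the version for binary labels. Let $x$ be uniform on $[0,1]^d$ and $\eta(x)=\frac14+\frac1{2d}\sum_jx^j$. Take any partition into boxes, and label each box with the fraction of positives in a fresh sample of size $m$, or with $0$ if the box is empty.

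On a box of volume $v$, the variance of $\eta$ is at least $v^{2/d}/(48d)$. If the box receives $M$ examples, its label estimates the mean of $\eta$ with squared error at least $1/(16(M+1))$ in expectation. By Jensen's inequality, the expected risk on the box is at least
$$\frac{v^{2/d}}{48d}+\frac1{16(mv+1)}=\Omega(m^{-2/(d+2)}),$$
whatever $v$ is.

The partition produced by the edge rule at $T=\lceil m^{1/(d+2)}\rceil$ meets this bound up to the logarithm. Indeed, Theorem 1 bounds its approximation error, and relabeling it from a fresh sample adds $O((T+1)^d/m)$ in expectation.

## 5. Irrelevant attributes

Next we let $\mathcal H$ be the stumps on $\mathbb R^p$, where only an unknown set $J$ of $d\ge1$ attributes matters. Thresholds are placed at sample values, and ties are broken by attribute, then threshold, then sign. We add a second stopping condition, which halts the algorithm when the best edge reaches the level of noise.

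**Theorem 2:** *Suppose that $f^*\in\mathcal F(B)$ and that the vector of attributes outside $J$ is independent of $((x^j)_{j\in J},y)$. Let $\theta=5\sqrt{\ln(pm)/m}$. Run the edge rule until the first $T\ge0$ with $T^2(N_T+T)\ge m$ or $e_{T+1}^*\le\theta$. With probability at least $1-2/m$, the tree tests only attributes in $J$, and*
$$\|\hat\eta_T-\eta\|^2\le C\bigl(B^2\ln(pm)\,m^{-2/(d+2)}+B\theta\bigr).$$

*Proof.* Condition on the labels and on the attributes in $J$. This fixes the run in which the weak learner is restricted to $J$. In each round of that run, (3) gives $\sum_ir_iy_i=0$ and $\sum_ir_i^2\le m$.

Fix $j\notin J$ and an index $i'$, and condition also on $x_{i'}^j$. Let $I_i$ be the indicator of $x_i^j\le x_{i'}^j$. For $i\ne i'$, these indicators are independent with a common mean $\pi$. Treating the term $i'$ separately, Hoeffding's inequality gives
$$\Bigl|\sum_ir_iy_iI_i\Bigr|=\Bigl|\sum_ir_iy_i(I_i-\pi)\Bigr|\le\sqrt m+\sqrt{2m\ln(pm)}$$
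except with probability $2(pm)^{-4}$. Take a union bound over $j$, $i'$ and the first $m+1$ rounds. With probability at least $1-1/m$, all stumps outside $J$ then have edge at most $\theta$ in these rounds. So the actual run agrees with the restricted run until it stops, and $N_T\le(T+1)^d$.

Assume also the conclusions of Lemmas 2 and 3 with $f=f^*$. If the first stopping condition holds, the proof of Corollary 1 applies. Otherwise $e_{T+1}^*\le\theta$, so (7), (9) and Lemma 3 bound the risk by $C(B\theta+\nu_T)$. In this case $T^2(N_T+T)<m$ and $N_T+T\le2(T+1)^d$. Considering whether or not $T+1\le m^{1/(d+2)}$, we get $N_T+T\le4m^{d/(d+2)}$. Hence $\nu_T\le8\Gamma m^{-2/(d+2)}$. □

For $d\ge2$ the first term dominates. The attributes within $J$ may depend on each other in any way.

## 6. A hard distribution for the gain rule

We now show that the smaller exponent in Corollary 1 is the true one for the gain rule. The idea is to offer the rule about $k^2$ cuts on each attribute that are useful only through correlation with another attribute. Each has more gain than any of the roughly $2k$ cuts that would resolve the target. The rule takes all of them first, and the resulting grid is too fine for the sample.

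Fix $d\ge2$ and let $\mathcal H$ be the stumps on $\mathbb R^d$. In this section, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $d$. We choose $\kappa\le1/4$ small in terms of these constants, and then take $m$ large. Put
$$\tau=\frac{\ln m}m,\qquad k=\bigl\lfloor(\kappa^2/\tau)^{1/(2d+2)}\bigr\rfloor,\qquad n=2\lfloor\kappa k^2\rfloor,\qquad a=\frac\kappa k.$$
Then $n+2k\le k^2$ and
$$k^{2d}\tau\le a^2.\tag{13}$$

Each attribute takes values in $\{-n,\dots,-1\}\cup\{1,\dots,2k\}$. Let $\mu$ give mass $1/(2n)$ to each negative value, and let
$$\mu(i)=\mu(2k+1-i)=\frac{2i-1}{4k^2}\qquad(1\le i\le k).$$
Let $\chi_-(v)=(-1)^v$ for $v<0$ and $\chi_+(v)=(-1)^v$ for $v>0$, both being zero elsewhere. Both have mean zero under $\mu$. With attribute indices taken modulo $d$, define
$$P(x)=\prod_{j=1}^d\mu(x^j)\Bigl(1+\tfrac12\chi_-(x^j)\chi_+(x^{j+1})\Bigr),$$
$$\eta(x)=\frac12+\frac1{8d}\sum_{j=1}^d\bigl(\mathrm{sign}(x^j)+a\chi_+(x^j)\bigr).$$
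We have $1/4\le\eta\le3/4$. The variations of the components add up to at most $(2+4ka)/8\le1$, so $\eta\in\mathcal F(1)$.

Within an orthant, the only factors that couple attributes belong to the pairs with $x^j<0<x^{j+1}$, and these pairs are disjoint. It follows that each orthant has probability $2^{-d}$. Given the orthant, these pairs and the remaining attributes are mutually independent, and each single attribute follows $\mu$ conditioned on its sign.

A *box* is a product of intervals of values. Let $\eta_V$ be the mean of $\eta$ on a box $V$. There are at most $m^2$ boxes, and by (13) each has probability at least $ck^{-2d}\ge c\tau/a^2$, where $a\to0$ as $m\to\infty$. By the Chernoff and Hoeffding bounds, with probability at least $1-1/(2m)$ every box satisfies
$$\frac{P(V)}2\le\frac{m_V}m\le2P(V),\qquad|q_V-\eta_V|\le C\sqrt{\frac\tau{P(V)}}\le Ca.\tag{14}$$
We assume (14) in the next two lemmas. In particular, all $q_V$ lie in $[1/5,4/5]$. So by (1), dividing a box $V$ into boxes $W$ decreases the entropy by an amount
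$$\asymp\sum_WP(W)(q_W-q_V)^2.\tag{15}$$

We call a cut *central* if it lies between $-1$ and $1$, *left* if it lies between two negative values, and *right* if it lies between two positive values. Its *gain* is the decrease of entropy that it causes.

**Lemma 4:** *In the first $d$ rounds, the gain rule makes the $d$ central cuts.*

*Proof.* Suppose that the cuts so far are the central cuts of a proper subset $J$ of the attributes. For an attribute $j$, divide every leaf according to the exact value of $x^j$, and let $\Phi^{(j)}$ be the entropy of this partition. On each of its parts $W$, the signs outside $J\cup\{j\}$ are uniform. So by (14), $q_W$ is within $Ca$ of
$$\frac12+\frac1{8d}\sum_{i\in J\cup\{j\}}\mathrm{sign}(x^i).$$

If $j\in J$, then (15) shows that the present entropy is at most $\Phi^{(j)}+Ca^2$. So every cut on $j$ has gain at most $Ca^2$.

If $j\notin J$, then for the same reason the central cut on $j$ leaves entropy at most $\Phi^{(j)}+Ca^2$. After any other cut on $j$, or no cut at all, some leaf contains a part with $x^j=-1$ and a part with $x^j=1$. Both parts have probability at least $c/k^2$, and their values of $q$ differ by at least $1/(8d)$. By (15), the entropy is then at least $\Phi^{(j)}+c/k^2=\Phi^{(j)}+ca^2/\kappa^2$.

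For small $\kappa$, the central cut on $j\notin J$ is therefore strictly better than every other cut on $j$ and every cut on an attribute in $J$. The lemma follows by induction. □

**Lemma 5:** *In the next $d(n-1)$ rounds, the gain rule makes all the left cuts.*

*Proof.* Suppose that all central cuts and no right cuts have been made, and that some left cut is still missing. Each side of each leaf is then an interval of negative values or the set of all positive values. For a cut that divides certain leaves $V$ into $V'$ and $V''$, put
$$\sigma^2=\sum_V\min\{P(V'),P(V'')\}\,(\eta_{V'}-\eta_{V''})^2,$$
and define $\hat\sigma$ in the same way with $q$ in place of $\eta$. By (14) and (15), the gain of the cut is $\asymp\hat\sigma^2$. A cut divides at most $(n+1)^{d-1}\le k^{2d-2}$ leaves. So the triangle inequality, (14) and (13) give
$$|\hat\sigma-\sigma|\le C\sqrt{k^{2d-2}\tau}\le Ca/k.\tag{16}$$

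First consider a right cut on attribute $j+1$. It separates $i\le k$ positive values at one end from the other positive values. These $i$ values have $\mu$-mass $i^2/(4k^2)$, and the sum of $\mu\chi_+$ over them is $\pm i/(4k^2)$. So on either side of the cut, the $\mu$-mean $b$ of $\chi_+$ over the positive values satisfies $|b|\le1/i$.

In a leaf divided by the cut, $x^{j+1}$ has law $2\mu(v)(1+\rho\chi_+(v))$ on the positive values, for some $|\rho|\le1/2$. It is independent of the other terms of $\eta$. The mean of $\chi_+$ on a side is thus $(b+\rho)/(1+\rho b)$, which is within $2/i$ of $\rho$. The side with $i$ values has conditional probability at most $i^2/k^2$. Hence every right cut has
$$\sigma^2\le Ca^2/k^2.\tag{17}$$

Next take an attribute $j$ and a maximal uncut interval $I$ of at least two negative values. Consider the left cut that separates the smallest value $v$ of $I$ from the rest. In a leaf whose $j$th side is $I$ and whose $(j+1)$th side is positive, $x^j$ is uniform on $I$. Given $x^j$, the mean of $\chi_+(x^{j+1})$ is $\chi_-(x^j)/2$, and the other terms of $\eta$ are independent of $x^j$.

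The mean of $\chi_-$ on $I\setminus\{v\}$ is zero or has the sign opposite to $\chi_-(v)$. So $|\eta_{V'}-\eta_{V''}|\ge a/(16d)$ in each such leaf. The smaller parts of these leaves have total probability $P(x^j=v,\ x^{j+1}>0)=1/(4n)$. Hence this cut has
$$\sigma^2\ge ca^2/n\ge ca^2/(\kappa k^2).\tag{18}$$

By (16), (17) and (18), for small $\kappa$ its gain is positive and exceeds that of every right cut. A repeated cut has no gain, so the rule makes a new left cut. □

**Theorem 3:** *For every $d\ge2$ there is $c_d>0$ with the following property. For all large $m$, there is a distribution on $\mathbb R^d\times\{-1,+1\}$ with $\eta\in\mathcal F(1)$ and $1/4\le\eta\le3/4$ such that, with probability at least $1-1/m$, the gain rule with stumps satisfies*
$$\|\hat\eta_T-\eta\|^2\ge c_d\,m^{-1/(d+1)}(\ln m)^{-d/(d+1)}\qquad\text{for all }T\ge0.$$

*Proof.* We use the distribution above. When (14) holds, Lemmas 4 and 5 describe the first $dn$ rounds.

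For $T\le dn$, no right cut has been made, so $\hat\eta_T$ is constant on the positive orthant. The variance of $\eta$ there is $a^2/(64d)$. Hence the risk is at least $ca^2$.

For $T\ge dn$, each of the $n^d$ points $x$ of the negative orthant is separated from all other points of the support. It has $P(x)=(2n)^{-d}$ and $\eta(x)=3/8$. Its estimate is $q_{\{x\}}$, which no longer depends on $T$.

Condition on any instances that satisfy the first part of (14). The $q_{\{x\}}$ are independent, and each averages at most $2m/(2n)^d$ labels. The fourth central moment of such an average is at most three times its squared variance. By the Paley–Zygmund inequality, $(q_{\{x\}}-3/8)^2\ge cn^d/m$ with probability at least $1/12$. Except with probability $e^{-cn^d}\le1/(2m)$, this happens for at least $n^d/24$ points. The risk is then at least $cn^d/m$ for all $T\ge dn$.

Finally, $\kappa$ depends only on $d$. So $a^2$ is of order $(\ln m/m)^{1/(d+1)}$, and $n^d/m$ is of order $m^{-1/(d+1)}(\ln m)^{-d/(d+1)}$. □

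Corollary 1 gives the matching upper bound for the gain rule. It also shows that the edge rule has risk $O(m^{-2/(d+2)}\ln m)$ on this same distribution. The proof of Theorem 3 uses the entropy function only through (15). So it applies equally to oblivious trees grown by maximizing the decrease of Gini impurity or Shannon entropy at each level.

## 7. Remarks and future works

(1) For the identity link, the assumption $\lambda\le\eta\le1-\lambda$ can be removed. Flipping each label with probability $1/4$ replaces $\eta$ by $1/4+\eta/2$, and undoing this map multiplies the risk by four. Real responses in $[0,1]$ can be handled by drawing a binary label with the response as its probability.

(2) The weak learner need not be exact. If $e_t(h_t)\ge\alpha e_t^*$ in every round for some $0<\alpha\le1$, the proof of Theorem 1 gives the bound for the edge rule with $B/\alpha$ in place of $B$.

(3) A third natural weak learner minimizes $H_{D_t}(Y|h_t)$. By Lemma 2 of [13] and the concavity of $G$, it achieves $\Phi_t\le\sqrt{\Phi_{t-1}^2-(e_t^*)^2}$. So it also satisfies the upper bounds proved for the gain rule. We have not determined its exact exponent.

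(4) Our optimality statement concerns single axis-parallel trees. Estimators that fit the additive components directly have better rates on additive models [14]. We do not know whether $2/(d+2)$ is the best exponent for oblivious trees with halfspace tests.

(5) Merging reduces the number of leaves, but it breaks the random walk argument of Lemma 1, because a leaf no longer determines its path. It remains open which learning rates BP.InfoBoost attains with the merging scheme of [13].
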